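\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Frame Slotted Random Access Is Stable Beyond $1/e$\\ without Collision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Frame Slotted Aloha (FSA) on the collision channel is stable up to $1/e\approx0.368$ packets per slot. Splitting algorithms go further, but they need feedback that tells a collision from an idle slot. For success/no-success feedback, which does not, the best rate we know of in the literature is again $1/e$. We prove that this is not the capacity. With one success/no-success bit per slot, delivered at the end of each frame, the rate $0.379$ is achievable. If the acknowledgements also echo a header of each delivered packet, every rate below $1/(1+\alpha_*)=0.4659\ldots$ is achievable, where $e^{\alpha_*}=\alpha_*+2$ and $\alpha_*>0$. With echoed headers we also exceed the largest stability threshold of FSA for every multipacket reception capacity $M$. In each case a single protocol is stable for all independent and identically distributed arrivals whose mean is at most the target rate and which leave a slot without arrivals with positive probability. The protocols know neither the backlog nor the arrival law, and use no dummy packets and no interference cancellation. They assume that all nodes hear the feedback and share a sequence of random integers. The results are lower bounds; the exact capacities remain open.
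\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

In Frame Slotted Aloha (FSA), each backlogged packet picks one slot of a frame at random, and the packets that collide try again in the next frame~\cite{Schoute}. Yu and Chen~\cite{YuChen} studied the stability of this protocol when the frame length follows the backlog. With $\alpha$ packets per slot, their threshold for the arrival rate is $\alpha e^{-\alpha}\le 1/e$ under single packet reception (SPR). Under multipacket reception (MPR) of up to $M$ packets it is
\begin{equation}
\label{eq:Phi}
\Phi_M(\alpha)=e^{-\alpha}\sum_{k=1}^{M}\frac{\alpha^k}{(k-1)!}.
\end{equation}

One attraction of FSA is that its packets need only acknowledgements. Splitting algorithms reach higher rates, up to about $0.4877$ under SPR~\cite{Gallager,Mosely}, but they must be told where the collisions occurred. A receiver that reports only what it has decoded cannot tell them this, because an idle slot and a collided slot look the same to it.

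It is therefore natural to ask whether $1/e$ is a limit of FSA only, or of every protocol that lacks collision detection. Success/no-success feedback has been studied since the 1980s~\cite{Mehravari,Beloyarov,FHT}, and the rates obtained there stop at $1/e$. We show that the limit can be passed.

The reason is the following observation. A packet that has transmitted in a slot without being delivered was not alone in that slot. When such a packet is delivered later, it proves that the earlier failure was a collision and that other packets took part in it. Under SPR there was usually just one other packet, so repeating the slot usually succeeds. The task is to obtain these late proofs cheaply enough.

\subsection{Summary of Contributions}

Our contributions are as follows.
\begin{itemize}
\item Under SPR, we show that the rate $0.379>1/e$ is achievable with the classical one-bit success/no-success feedback.
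\item Under SPR, when acknowledgements echo packet headers, we achieve every rate below $0.4659\ldots$. This is $26\%$ above FSA and within $5\%$ of the rate $0.4877$ obtained with collision detection. The construction is recursive, and the recursion makes the late proofs of collision free of cost.
\item For every $M$, again with echoed headers, we achieve a rate strictly above $\max_\alpha\Phi_M(\alpha)$.
\item We prove a general reduction from stability to the efficiency of one finite procedure on a Poisson population. It needs only success/no-success feedback and shared randomness. It uses no knowledge of the backlog, and no moment of the arrival law beyond the mean.
\end{itemize}

We prove no new upper bound and make no claim about delay. The protocols are built to establish stability, and their parameters are not tuned for practice.

\subsection{Paper Organisation}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:lift} proves the reduction to finite procedures. Sections~\ref{sec:spr} and~\ref{sec:mpr} treat SPR and MPR, and Section~\ref{sec:conclusion} concludes. Two calculations are left to the appendices.

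\section{Related Work}
\label{sec:related}

\textbf{Stability and performance of FSA.} Schoute~\cite{Schoute} introduced frames whose length tracks the backlog. Barletta, Borgonovo and Cesana~\cite{Barletta} proved that the best length for a known backlog is the backlog itself, with asymptotic efficiency $1/e$. Yu and Chen~\cite{YuChen} studied the backlog Markov chain by drift analysis. We keep their channel and traffic models and their notion of stability.

\textbf{Protocols with collision detection.} Tree algorithms are due to Capetanakis~\cite{Capetanakis} and to Tsybakov and Mikhailov~\cite{TM}. With idle/success/collision feedback and Poisson arrivals, the modified tree algorithm with windowed access reaches $0.462$~\cite{Massey}. First-come first-served splitting reaches $0.4871$~\cite{Gallager}, and its optimised form reaches $0.4877$~\cite{Mosely}. Tsybakov and Likhanov~\cite{TL} proved the upper bound $0.568$ for this feedback. We borrow two ideas from this literature: splitting a set at random, and returning an unpromising set to the backlog. Estimating a large backlog and then dividing it into small sets is an idea of Cidon and Sidi~\cite{Cidon}.

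\textbf{Protocols without collision detection.} Mehravari and Berger~\cite{Mehravari} studied success/no-success feedback with the help of an auxiliary user, and obtained a rate below $1/e$. Tsybakov and Beloyarov~\cite{Beloyarov} reached $1/e$. Foss, Hajek and Turlikov~\cite{FHT} stabilised every rate below $1/e$ by Aloha with a randomised controller. Our use of a random control variable follows their idea, although the controller is different. Goldberg, MacKenzie, Paterson and Srinivasan~\cite{GMPS} approach $1/e$ with acknowledgements and a common clock. Bender, Kopelowitz, Kuszmaul and Pettie~\cite{BKKP} obtain constant throughput without collision detection under adversarial arrivals.

\textbf{Pointers and interference cancellation.} In coded forms of FSA~\cite{Casini,Liva}, a decoded packet points to the other slots in which it was sent. The receiver then subtracts it from the signals stored for those slots. Our headers play the role of these pointers. The difference is that our receiver stores no signals and learns nothing from a failed slot. It asks for the slot to be repeated, and pays for the repetition.

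\textbf{Multipacket reception.} Aloha with MPR was analysed by Ghez, Verd\'u and Schwartz~\cite{Ghez}. Capacity bounds and tree algorithms for the channel that decodes up to $M$ packets appear in~\cite{TML,Stefanovic}, where collisions are reported.

To our knowledge, no earlier protocol exceeds $1/e$ on the collision channel with Poisson arrivals when the receiver can neither detect collisions nor cancel interference.

\section{System Model}
\label{sec:model}

\subsection{Random access model}

Time is slotted, and each packet belongs to its own node. If $k$ packets are sent in a slot and $1\le k\le M$, all of them are delivered and the slot is a \emph{success}. If $k=0$ or $k>M$, the slot is a \emph{failure}. SPR is the case $M=1$. A delivered packet leaves the system and never transmits again.

Slots are grouped into frames, and a packet transmits at most once per frame. At the end of a frame, all nodes receive one of two kinds of feedback.
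\begin{itemize}
\item \emph{Bitmap feedback}: one bit for each slot, saying whether it was a success or a failure.
\item \emph{Echo feedback}: the bitmap, together with the header of each packet delivered in each slot. A header is a string written by the sender, and its length is bounded by a constant of the protocol.
\end{itemize}
Bitmap feedback is the classical success/no-success feedback, except that it is postponed to the end of the frame. Echo feedback is richer. Neither reveals anything about a failed slot except that it failed.

Nodes have no identifiers. They have private randomness and remember their own actions. They also share a sequence of random integers that is independent of the traffic. The length and layout of each frame must be determined by this sequence and by past feedback.

\subsection{Traffic model}

The numbers of new packets in different slots are independent copies of a random variable $A$ with finite mean $\Lambda$. We call the law of $A$ \emph{admissible} if $P\{A=0\}>0$. This holds automatically when $\Lambda<1$, so it is no restriction in our SPR results.

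\subsection{Blocks and their efficiency}

A \emph{block} is a rule for serving a given set of packets of unknown size. It consists of a sequence of frames, uses at least one slot and at most some constant number $b$ of slots, and may leave packets undelivered. All packets follow the same rule with fresh private randomness. Under echo feedback, a block has its own header fields and reads no others.

Suppose that the number of packets is Poisson with mean $\mu$. Let $s(\mu)$ be the expected number of packets that the block delivers, and let $t(\mu)$ be the expected number of slots that it uses. Both functions are continuous, with $s\le Mb$ and $1\le t\le b$. The \emph{efficiency} of the block at load $\mu$ is $s(\mu)/t(\mu)$. For example, one slot in which everybody transmits is a block of efficiency $\Phi_M(\mu)$.

Copies of a block can be run in parallel on disjoint sets of packets, by concatenating their first frames, then their second frames, and so on. Parallel copies of the one-slot block form a frame of FSA.

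\section{Main results}
\label{sec:main}

We address three questions.
\begin{itemize}
\item \textbf{Q1}: Can the rate $1/e$ be exceeded with success/no-success bits alone?
\item \textbf{Q2}: How much more is gained when acknowledgements echo headers?
\item \textbf{Q3}: Does a gain over FSA persist under MPR?
\end{itemize}

Our protocols operate in \emph{rounds}, each made of several frames. Packets that arrive during a round wait for the next one. Nothing but the backlog is carried from one round to the next, so the backlog $X_i$ at the start of round $i$ is a homogeneous Markov chain.

\begin{definition}
\label{def:stable}
A protocol is \emph{stable} for an arrival law if, from every initial backlog, the expected number of slots until a later round starts with no backlog is finite. A rate $\Lambda_0$ is \emph{achievable} if one protocol is stable for every admissible arrival law with $\Lambda\le\Lambda_0$.
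\end{definition}

For the protocols below, state $0$ leads to itself with positive probability. Stability then implies that $(X_i)$ is ergodic on the states accessible from $0$, which is the criterion used in~\cite{YuChen}.

\subsection{Results for SPR}

\begin{theorem}
\label{th:bitmap}
For $M=1$ and bitmap feedback, the rate $0.379$ is achievable.
\end{theorem}

\begin{remark}
Theorem~\ref{th:bitmap} answers Q1. It applies in particular to Poisson arrivals. With shared randomness, the capacity of the collision channel under success/no-success feedback is therefore strictly greater than $1/e=0.3678\ldots$.
\end{remark}

\begin{theorem}
\label{th:echo}
Let $\alpha_*=1.1461\ldots$ be the positive root of $e^{\alpha}=\alpha+2$. For $M=1$ and echo feedback, every rate below
\[
\max_{\alpha>0}\frac{1-e^{-\alpha}}{\alpha+e^{-\alpha}}=\frac1{1+\alpha_*}=0.4659\ldots
\]
is achievable.
\end{theorem}

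\begin{remark}
Theorem~\ref{th:echo} gives a lower bound for Q2. The formula has a simple reading. A slot holding $N\ge1$ packets is repeated $N-1$ times, and is credited with exactly one delivery. Its other $N-1$ packets are delivered by slots of the same kind. The header length depends on how close the target rate is to the bound.
\end{remark}

\subsection{Results for MPR}

Let $N_\alpha$ denote a Poisson variable with mean $\alpha$, and put $\Phi_M^*=\max_{\alpha>0}\Phi_M(\alpha)$.

\begin{theorem}
\label{th:mpr}
For every $M\ge1$ and echo feedback, the following hold.
\begin{enumerate}
\item For every $\alpha>0$, every rate below
\[
\Theta_M(\alpha)=\frac{E[\min(N_\alpha,M)]}{1+E[(N_\alpha-M)^+]}
\]
is achievable.
\item Some rate strictly greater than $\Phi_M^*$ is achievable.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{th:mpr} answers Q3. For small $M$, part 1 gives the values below, where the last row is rounded down. For large $M$ it is better to repeat a slot less often, and part 2 is proved with a single repetition.
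\begin{center}
\begin{tabular}{c|cccc}
$M$ & 1 & 2 & 3 & 4\\ \hline
$\Phi_M^*$ (FSA) & 0.368 & 0.840 & 1.371 & 1.942\\
$\alpha$ & 1.146 & 1.7 & 2.3 & 3.0\\
$\Theta_M(\alpha)$ & 0.465 & 0.962 & 1.486 & 2.031
\end{tabular}
\end{center}
\end{remark}

\section{Stability Analysis of Protocols Built from Blocks}
\label{sec:lift}

All three theorems rest on the following reduction.

\begin{proposition}
\label{prop:lift}
Fix $M$ and either kind of feedback. If some block has $s(\mu)/t(\mu)>\Lambda_0$ for some $\mu>0$, then $\Lambda_0$ is achievable.
\end{proposition}

\subsection{Characterising the backlog Markov chain}

The protocol guesses the backlog at random, checks the guess in a short frame, and runs many copies of the block if the check is passed. The check uses the function
\[
\psi(y)=P\{1\le N_y\le M\},\qquad \psi'(y)=e^{-y}\Big(1-\frac{y^M}{M!}\Big).
\]
Thus $\psi$ increases strictly up to $y_0=(M!)^{1/M}$ and decreases strictly afterwards. Also $\psi(y)\le\min(1,y)$.

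Fix the block, its load $\mu$, and an integer $K\ge2$ to be chosen later. A round has three parts.
\begin{enumerate}
\item \emph{Guess.} The nodes read a shared random integer $n\ge1$, drawn independently in each round with probability $\kappa n^{-3/2}$. Here $\kappa$ is the normalising constant.
\item \emph{Check.} A frame of $K$ slots is run. Put $q_n=\min\{y_0/n,\,1/(K+1)\}$. Each backlogged packet chooses any given slot with probability $q_n$, and stays silent with probability $1-Kq_n$. The round ends unless all $K$ slots are successes.
\item \emph{Service.} Each remaining packet chooses uniformly one of $m=\lceil n/\mu\rceil$ copies of the block. The copies run in parallel. Undelivered packets stay in the backlog.
\end{enumerate}
The first two parts use only the bitmap.

Given $X_i=h$, let $W(h)$ be the expected length of the round in slots, and let $S(h)$ be the expected number of deliveries. New packets take no part in the round, so its length is independent of the arrivals during it. The drift is therefore
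\begin{equation}
\label{eq:drift}
D_h=E[X_{i+1}-X_i\mid X_i=h]=\Lambda W(h)-S(h).
\end{equation}

\subsection{Stability analysis}

We need one auxiliary lemma.

\begin{lemma}
\label{lem:copies}
Consider $m$ copies of a fixed block and $h$ packets. Independently of the others, each packet joins any given copy with probability $q$, and joins none with probability $1-mq\ge0$. Suppose that $m\to\infty$ and $hq\to\mu\in(0,\infty)$. Then the total numbers of deliveries and of slots, divided by $m$, converge in mean square to $s(\mu)$ and $t(\mu)$.
\end{lemma}

\begin{proof}
Since $q\le1/m\to0$, the populations of two distinct copies converge jointly in law to independent Poisson variables with mean $\mu$. Given their populations, the copies run independently. The number of deliveries of one copy is bounded, so its mean tends to $s(\mu)$ and its covariance with that of another copy tends to zero. The copies are exchangeable, so the variance of their average tends to zero. The same argument applies to slots.
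\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
We proceed in three steps.

\textbf{Step 1: the limits of $W$ and $S$.}
Let $a_h(n)$ be the probability that the check is passed. Passing requires $K$ distinct packets to occupy the $K$ slots, so
\begin{equation}
\label{eq:dom}
a_h(n)\le\min\{1,\,hy_0/n\}^K .
\end{equation}
Let $\bar t_h(n)\le b$ be the expected number of slots per copy, given that the check is passed. Then
\begin{equation}
\label{eq:W}
W(h)=K+\kappa\sum_{n\ge1}n^{-3/2}\,a_h(n)\,\lceil n/\mu\rceil\,\bar t_h(n).
\end{equation}
By \eqref{eq:dom}, this is finite for every $h$.

Fix $u>0$, put $n=\lceil uh\rceil$ and let $h\to\infty$. The occupancies of the $K$ check slots converge to independent Poisson variables with mean $y_0/u$. Hence $a_h(n)\to\psi(y_0/u)^K$. The check removes at most $KM$ packets, so Lemma~\ref{lem:copies} gives $\bar t_h(n)\to t(\mu/u)$. Now rewrite \eqref{eq:W} as
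\[
\frac{W(h)-K}{\sqrt h}=\kappa\int_0^\infty\Big(\frac hn\Big)^{1/2}\,\frac{\lceil n/\mu\rceil}{n}\,a_h(n)\,\bar t_h(n)\,du,
\qquad n=\lceil uh\rceil .
\]
By \eqref{eq:dom}, the integrand is at most $b(1+1/\mu)\,u^{-1/2}\min\{1,y_0/u\}^K$, which is integrable. Dominated convergence gives
\[
\frac{W(h)}{\sqrt h}\to w_K:=\frac\kappa\mu\int_0^\infty u^{-1/2}\,\psi(y_0/u)^K\,t(\mu/u)\,du>0 .
\]
The check delivers at most $KM$ packets, and the same argument gives
\[
\frac{S(h)}{\sqrt h}\to v_K:=\frac\kappa\mu\int_0^\infty u^{-1/2}\,\psi(y_0/u)^K\,s(\mu/u)\,du .
\]

\textbf{Step 2: the choice of $K$.}
The measure $u^{-1/2}\psi(y_0/u)\,du$ is finite. The function $u\mapsto\psi(y_0/u)$ is continuous, increases strictly on $(0,1]$ and decreases strictly on $[1,\infty)$. Its supremum outside any neighbourhood of $1$ is thus smaller than its infimum on some smaller neighbourhood. It follows that the probability measures proportional to $u^{-1/2}\psi(y_0/u)^K\,du$ converge weakly to the point mass at $1$ as $K\to\infty$. Since $s$ and $t$ are bounded and continuous,
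\[
v_K/w_K\to s(\mu)/t(\mu)>\Lambda_0 .
\]
Fix $K\ge2$ with $v_K/w_K>\Lambda_0$. By Step 1, there are $\varepsilon>0$ and $h_0\ge1$ such that $S(h)\ge(\Lambda_0+\varepsilon)W(h)$ for all $h\ge h_0$. None of these choices depends on the arrival law. By \eqref{eq:drift}, whenever $\Lambda\le\Lambda_0$,
\begin{equation}
\label{eq:neg}
D_h\le-\varepsilon W(h)\qquad(h\ge h_0).
\end{equation}

\textbf{Step 3: return to the empty state.}
Let $F=\{0,\dots,h_0-1\}$. By \eqref{eq:neg}, the backlog plus $\varepsilon$ times the number of elapsed slots is a nonnegative supermartingale until the chain enters $F$. Starting from $h$, the expected number of slots before it enters $F$ is therefore at most $h/\varepsilon$. Starting from $h\in F$, the expected number of slots until the next visit to $F$ is at most
\[
W(h)+\frac{h+\Lambda W(h)}{\varepsilon},
\]
and this is bounded on $F$.

From any $h\ge1$ the chain moves to $h-1$ with positive probability. Indeed, it suffices that exactly one packet transmits in the check, which then fails because $K\ge2$, and that nothing arrives in these $K$ slots. Similarly, $0$ leads to $0$ with positive probability. The chain observed at its visits to $F$ is thus a finite chain in which $0$ is accessible from every state. It reaches $0$ after a number of visits that has finite mean. Each visit is followed by a bounded expected number of slots before the next one, so the protocol is stable.
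\end{proof}

\section{Stability Analysis with Single Packet Reception}
\label{sec:spr}

\subsection{Bitmap feedback}

Let $M=1$ and $p=2/5$. Consider the following procedure, in which every slot is a frame of its own.
\begin{enumerate}
\item All packets transmit. Stop if the slot is a success.
\item Each packet transmits with probability $p$. Stop if the slot is a failure.
\item All remaining packets transmit. Stop if the slot is a success.
\item Each remaining packet transmits with probability $p$. Repeat this until a success occurs, then go to step 3.
\end{enumerate}
A success in step 2 proves that step 1 was a collision. From then on the set is known to be nonempty, so a failure in step 3 is a collision too. After a failure in step 2 the set is often empty, and the procedure gives it up.

\begin{proof}[Proof of Theorem~\ref{th:bitmap}]
Take the load $\mu=8/5$, and put
\[
\beta=\mu(1-p)=0.96,\qquad \sigma_i=ip(1-p)^{i-1}.
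\]
Step 1 succeeds with probability $\mu e^{-\mu}$, and otherwise step 2 is run. For $k\ge1$, the probability that there are $k+1$ packets and step 2 succeeds is
\[
e^{-\mu}\frac{\mu^{k+1}}{(k+1)!}\,\sigma_{k+1}=e^{-\mu}\mu p\,\frac{\beta^k}{k!}.
\]
On this event all $k+1$ packets are delivered. Step 3 is run $k$ times. Step 4 is entered once with each of $i=k,k-1,\dots,2$ packets, and then lasts $1/\sigma_i$ slots on average. Hence the expected numbers $s$ of deliveries and $t$ of slots satisfy
\begin{align}
e^\mu s&=\mu+\mu p\big[(1+\beta)e^\beta-1\big],\label{eq:s}\\
e^\mu t&=2e^\mu-\mu+\mu p\big[\beta e^\beta+R\big],\qquad
R=\sum_{k\ge2}\frac{\beta^k}{k!}\sum_{i=2}^k\frac1{\sigma_i}.\label{eq:t}
\end{align}
Appendix~\ref{app:num} shows that $e^\mu s>4.236$ and $e^\mu t<11.173$. Thus $s/t>0.3791$.

Stopping the procedure after $b$ slots gives a block. By monotone convergence, its efficiency tends to $s/t$ as $b\to\infty$, and so exceeds $0.379$ for large $b$. Proposition~\ref{prop:lift} completes the proof.
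\end{proof}

\subsection{Echo feedback}

Step 2 above is expensive because it is often spent on an empty set. Headers remove this cost. We can pool the packets of many failed slots and serve a small random sample of the pool by any other block. An empty slot contributes nothing to the pool, and each delivered packet names the slot it came from. We call these packets \emph{collected}. They are served at the efficiency of the other block, and that block can itself be built in the same way.

The construction works for every $M$, and we give it in that generality. Fix a set $J$ of positive integers. A slot will be repeated when the number of its collected packets reaches an element of $J$.

Suppose that a slot holds $N>M$ packets and that they are collected one at a time. A repetition after $j$ collections delivers all the remaining packets if $N-j\le M$, and delivers none otherwise. The numbers of collected packets and of repetitions are therefore
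\begin{equation}
\label{eq:nutau}
\nu(N)=\min\big(\{j\in J: j\ge N-M\}\cup\{N\}\big),\qquad
\tau(N)=\big|J\cap[1,\nu(N)]\big|.
\end{equation}
Put $\nu(N)=\tau(N)=0$ for $N\le M$. Write $\bar\nu=E[\nu(N_\alpha)]$ and $\bar\tau=E[\tau(N_\alpha)]$.

\begin{lemma}
\label{lem:compose}
Suppose that some echo block has efficiency $\gamma>0$ at some load. Then, for every $\alpha>0$ and every $J$, there are echo blocks and loads whose efficiencies come arbitrarily close to
\[
\frac{\alpha}{1+\bar\tau+\bar\nu/\gamma}.
\]
\end{lemma}

\begin{proof}
Call the given block the \emph{inner} block. Let $\mu$ be its load, and write $s=s(\mu)$ and $t=t(\mu)$, so that $\gamma=s/t$. Fix an integer $r\ge1$ and a number $p\in(0,1)$ with $p\mu/s\le1$.

\textbf{Step 1: an ideal process for one slot.}
Start with a group of $N_\alpha$ packets. If $N_\alpha\le M$, they are all delivered at once. Otherwise run $r$ stages. In each stage, every remaining packet is collected independently with probability $p$. Then, if the total number of collected packets has reached or passed a new element of $J$ in this stage, the slot is repeated once. The repetition delivers the remaining packets if there are at most $M$ of them.

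Let $a_i$ be the expected number of packets remaining after stage $i$, with $a_0=E[N_\alpha;\,N_\alpha>M]$. All $a_i$ are positive, since it can happen that nothing is collected. Let $d'$, $\nu'$ and $\tau'$ be the expected numbers of packets delivered in any way, of collected packets, and of repetitions. Then $\nu'=p\sum_{i=1}^ra_{i-1}$.

\textbf{Step 2: the outer block.}
Fix a large integer $L$. The outer block starts with an FSA frame of $L$ slots. Each packet writes the index of its slot in a new header field. The packets that chose the same slot form a \emph{group}. For $i=1,\dots,r$, stage $i$ has two parts.
\begin{itemize}
\item \emph{Collection.} Run $m_i=\lfloor pa_{i-1}L/s\rfloor$ copies of the inner block. Each remaining packet joins any given copy with probability $\mu/(a_{i-1}L)$. These probabilities sum to at most $p\mu/s\le1$. Packets delivered by the copies are collected, and the others remain in their groups.
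\item \emph{Repetition.} Run a frame with one slot for each group whose number of collected packets has reached or passed a new element of $J$ in this stage. All remaining packets of the group transmit in that slot.
\end{itemize}
The echoed headers tell every node which groups are repeated. The rule is the same for all packets, the header length is bounded, and at most a constant times $L$ slots are used. So this is a block. We run it at load $\alpha L$, which makes the group sizes $N_1,\dots,N_L$ independent copies of $N_\alpha$.

\textbf{Step 3: comparison with the ideal process.}
Let $L\to\infty$. We couple the outer block with $L$ independent ideal processes that have the same initial group sizes. We claim that, after each stage, the fraction of groups whose histories differ tends to zero in probability. The claim is trivial before stage 1. Assume that it holds after stage $i-1$.

For any set $\mathcal E$ of groups and any $w>0$,
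\[
\sum_{g\in\mathcal E}N_g\le w|\mathcal E|+\sum_{g=1}^LN_g\mathbf 1\{N_g>w\}.
\]
Letting $L\to\infty$ and then $w\to\infty$, we see that the exceptional groups contain $o(L)$ packets in probability. By the law of large numbers for the ideal groups, the number $H$ of remaining packets satisfies $H/L\to a_{i-1}$ in probability.

Apply Lemma~\ref{lem:copies} conditionally on $H$. The collection in stage $i$ delivers $Z$ packets, where $Z/L\to pa_{i-1}$ in probability. The number of slots that it uses, divided by $L$, tends to $pa_{i-1}/\gamma$ in probability.

The inner copies use fresh randomness and do not read the group index. Given the past and $Z$, the collected set is therefore a uniform $Z$-element subset of the remaining packets. We may generate it by giving all packets independent uniform labels in $[0,1]$, independent of $Z$, and taking the $Z$ remaining packets with the smallest labels. In the ideal processes, collect the remaining packets whose labels are at most $p$.

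Among the $H$ packets, the number with label at most $p$ is $pa_{i-1}L+o(L)$ in probability. The two selection rules choose nested sets of these packets, so they disagree on $o(L)$ of them. Repetitions and their outcomes are determined by the history of the group. Hence only $o(L)$ further groups become exceptional, which proves the claim.

The numbers of deliveries and of slots, divided by $L$, now converge in probability to $d'$ and to $1+\tau'+\nu'/\gamma$. They are bounded, so their expectations converge as well. The efficiency of the outer block thus tends to
\[
\frac{d'}{1+\tau'+\nu'/\gamma}.
\]

\textbf{Step 4: the limit of the ideal process.}
Let $r\to\infty$ and then $p\to0$. After the first limit, every packet is delivered almost surely. Given $N_\alpha$, at most $N_\alpha$ stages collect anything. The conditional probability that such a stage collects more than one packet tends to zero with $p$. So, with probability tending to one, the packets are collected one at a time and \eqref{eq:nutau} applies. The numbers of deliveries, collections and repetitions are all at most $N_\alpha$. Dominated convergence gives $d'\to\alpha$, $\nu'\to\bar\nu$ and $\tau'\to\bar\tau$.
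\end{proof}

Applying the lemma to nearly optimal inner blocks removes the cost of collection.

\begin{proposition}
\label{prop:echo}
For every $M$, every $\alpha>0$ and every $J$, every rate below $(\alpha-\bar\nu)/(1+\bar\tau)$ is achievable with echo feedback.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the supremum of the efficiencies of all echo blocks at all loads. Then $0<\Phi_M^*\le\Gamma\le M$. Lemma~\ref{lem:compose}, with $\gamma$ tending to $\Gamma$, gives
\[
\Gamma\ge\frac{\alpha}{1+\bar\tau+\bar\nu/\Gamma},
\qquad\text{that is,}\qquad
\Gamma(1+\bar\tau)\ge\alpha-\bar\nu .
\]
By Proposition~\ref{prop:lift}, every rate below $\Gamma$ is achievable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:echo}]
Take $M=1$ and let $J$ contain all positive integers. Then $\nu(N)=\tau(N)=(N-1)^+$, so
\[
\bar\nu=\bar\tau=\alpha-1+e^{-\alpha}.
\]
Proposition~\ref{prop:echo} gives the bound $(1-e^{-\alpha})/(\alpha+e^{-\alpha})$. Its derivative has the sign of $\alpha+2-e^\alpha$, so it is largest at $\alpha_*$. Its value there is
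\[
\frac{e^{\alpha_*}-1}{\alpha_*e^{\alpha_*}+1}=\frac{\alpha_*+1}{(\alpha_*+1)^2}=\frac1{1+\alpha_*}.\qedhere
\]
\end{proof}

\begin{remark}
One level of the recursion already gives more than half of the gain. Take plain FSA as the inner block, so that $\gamma=1/e$, and take $\alpha=1$. Lemma~\ref{lem:compose} then yields efficiencies close to $1/(2+e^{-1})=0.422\ldots$.
\end{remark}

\section{Stability Analysis with Multipacket Reception}
\label{sec:mpr}

For large $M$, a collided slot may hold many more than $M$ packets, and repeating it after every collection is wasteful. The next lemma shows that one well-timed repetition does better than a fresh slot. It is proved in Appendix~\ref{app:tail}. For $j\ge1$, put
\[
Y_j=E\big[(N_\alpha-j)^+;\ M<N_\alpha\le M+j\big].
\]

\begin{lemma}
\label{lem:tail}
For every $M\ge1$ and $\alpha>0$, there is an integer $j\ge1$ with $Y_j>\Phi_M(\alpha)\,P\{N_\alpha>M\}$.
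\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:mpr}]
We apply Proposition~\ref{prop:echo} with two choices of $J$.

\textbf{Part 1.} Let $J$ contain all positive integers. Then $\nu(N)=\tau(N)=(N-M)^+$ and $\alpha-\bar\nu=E[\min(N_\alpha,M)]$. This gives $\Theta_M(\alpha)$.

\textbf{Part 2.} Choose $\alpha$ with $\Phi_M(\alpha)=\Phi_M^*$, and let $J=\{j\}$ with $j$ from Lemma~\ref{lem:tail}. By \eqref{eq:nutau}, the quantity $N-\nu(N)$ equals $N$ if $N\le M$, equals $(N-j)^+$ if $M<N\le M+j$, and is zero otherwise. Hence $\alpha-\bar\nu=\Phi_M^*+Y_j$. Only a collided slot is repeated, and at most once, so $\bar\tau\le P\{N_\alpha>M\}$. Therefore
\[
\frac{\alpha-\bar\nu}{1+\bar\tau}\ge\frac{\Phi_M^*+Y_j}{1+P\{N_\alpha>M\}}>\Phi_M^* .\qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The threshold $1/e$ of FSA is not forced by the absence of collision detection. When nodes hear all feedback and share randomness, success/no-success bits support the rate $0.379$, and echoed headers support every rate below $0.4659\ldots$. Echoed headers also improve on FSA for every reception capacity $M$. The gains come from packets that remember where they failed, so that a later success identifies an earlier collision.

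We have not determined the capacity under either kind of feedback, and we do not claim that these constants are optimal. We have treated bitmap feedback only for $M=1$. It would be interesting to know whether echoed headers can match the best rates known with collision detection, and how much of the gain survives a constraint on delay.

\appendices

\section{The Numerical Bounds in Theorem~\ref{th:bitmap}}
\label{app:num}

Here $\mu=1.6$, $\mu p=0.64$ and $\beta=0.96$. We use $2.61169<e^\beta<2.61170$ and $e^\mu<4.95304$. From \eqref{eq:s},
\[
e^\mu s>1.6+0.64\,(1.96\times2.61169-1)>4.236 .
\]
The first five terms of $R$ are bounded as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$k$ & 2 & 3 & 4 & 5 & 6\\ \hline
$\sigma_k$ & 0.48 & 0.432 & 0.3456 & 0.2592 & 0.186624\\
$\frac{\beta^k}{k!}\sum_{i=2}^k\sigma_i^{-1}$ is at most & 0.9600 & 0.6486 & 0.2581 & 0.0758 & 0.0180
\end{tabular}
\end{center}
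Their sum is at most $1.9605$. The sequence $\sigma_i$ decreases for $i\ge2$, so
\[
\sum_{i=2}^k\frac1{\sigma_i}\le\frac k{\sigma_k}=\frac32\Big(\frac53\Big)^k .
\]
Since $5\beta/3=1.6$, the remaining terms sum to at most
\[
\frac32\sum_{k\ge7}\frac{1.6^k}{k!}\le\frac32\cdot\frac{1.6^7}{7!}\cdot\frac1{1-1.6/8}<0.01 .
\]
Thus $R<1.971$, and \eqref{eq:t} gives
\[
e^\mu t<9.9061-1.6+0.64\,(2.5073+1.971)<11.173 .
\]

\section{Proof of Lemma~\ref{lem:tail}}
\label{app:tail}

\begin{proof}
Write $N=N_\alpha$ and $G(k)=P\{N>k\}$ for $k\ge0$. The ratio
\[
\frac{G(k)}{P\{N=k+1\}}=\sum_{i\ge0}\frac{\alpha^i\,(k+1)!}{(k+1+i)!}
\]
is strictly decreasing in $k$. Hence so is $G(k+1)/G(k)=1-P\{N=k+1\}/G(k)$. By taking products, $G(k+i)/G(k)$ is strictly decreasing in $k$ for every $i\ge1$.

For $j\ge1$, put
\[
H_j(k)=P\{N-j>k\mid N>M\}=\min\Big\{1,\frac{G(k+j)}{G(M)}\Big\}.
\]
Every integer $x$ satisfies $x\,\mathbf 1\{1\le x\le M\}=\sum_{k=0}^{M-1}\mathbf 1\{k<x\le M\}$. Therefore
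\begin{equation}
\label{eq:sums}
\frac{Y_j}{G(M)}=\sum_{k=0}^{M-1}\big[H_j(k)-H_j(M)\big],\qquad
\Phi_M(\alpha)=\sum_{k=0}^{M-1}\big[G(k)-G(M)\big].
\end{equation}
Since $H_j(M)\to0$ as $j\to\infty$, there is a least $j\ge1$ with $H_j(M)\le G(M)$. We distinguish two cases.

\textbf{Case 1: $j=1$.} For $0\le k\le M-1$ we have $H_1(k)=1>G(k)$. Comparing the two sums in \eqref{eq:sums} gives $Y_1/G(M)>\Phi_M(\alpha)$.

\textbf{Case 2: $j\ge2$.} Choose $\theta\in[0,1)$ so that $H=\theta H_{j-1}+(1-\theta)H_j$ satisfies $H(M)=G(M)$. Let $0\le k\le M-1$. If $k+j\le M$, then $H(k)=1>G(k)$. Otherwise $k+j-1\ge M$, and both minima are attained by their second arguments. In that case
\[
\frac{H(k)}{G(k)}=\frac{\theta\,G(k+j-1)+(1-\theta)\,G(k+j)}{G(M)\,G(k)}
>\frac{\theta\,G(M+j-1)+(1-\theta)\,G(M+j)}{G(M)^2}=\frac{H(M)}{G(M)}=1 .
\]
So $H(k)>G(k)$ for all these $k$, and \eqref{eq:sums} gives
\[
\theta Y_{j-1}+(1-\theta)Y_j>\Phi_M(\alpha)\,G(M).
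\]
One of $j-1$ and $j$ therefore has the required property.
\end{proof}

\end{document}
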